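\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\allowdisplaybreaks

\begin{document}
\title{Dither-Free Stationary Quantization with Exactly I.I.D.\ Error, and an Isomorphism Theorem for Differential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subtractive dithering makes quantization errors exactly i.i.d., at the price of shared randomness. We determine when this error law can be obtained with no randomness at all. Consider a stationary ergodic source in $\RR^n$ with finite differential entropy rate and a density $f$ with finite differential entropy, both with a finite logarithmic moment. A stationary quantizer is a deterministic time-invariant rule, designed for the source and allowed an unbounded window, whose output at each time is discrete with finite entropy. We prove that its error can be exactly i.i.d.\ with density $f$ if and only if the differential entropy of $f$ is at most the differential entropy rate of the source. The quantizer can then be chosen causal. We find the infimum of the output entropy rate and, for i.i.d.\ sources, also the infimum over causal quantizers. If the source is i.i.d.\ with the same differential entropy as $f$, a noncausal quantizer can be chosen so that the source is recoverable from the errors. Differential entropy is therefore a complete invariant of such i.i.d.\ processes under stationary cutting and translating, in analogy with Ornstein's isomorphism theorem. The proofs are nonconstructive.
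\end{abstract}

\section{Introduction}

Since the work of Bennett \cite{bennett}, the errors of a quantizer have been modeled as i.i.d.\ noise. For a uniform quantizer the model is exact only for special inputs \cite{sripad}, and is otherwise a high-resolution approximation \cite{grayneuhoff}. Subtractive dithering \cite{schuchman} makes it exact, but requires the encoder and the decoder to share a fresh continuous random variable for every sample.

The distribution of the noise can also be designed. Sequences of lattice quantizers approach Gaussian and other noise laws in divergence per dimension \cite{zamirfeder,gariby}. Randomized quantizers attain a prescribed law exactly \cite{hegazy,rsuq,sfrl}. Ling and Li \cite{lingli} showed that a \emph{deterministic} quantizer can have its error uniform over any bounded set of positive volume with a null boundary. They cut a basic cell of a lattice into countably many pieces and translate the pieces onto the set. Their error law is exact for inputs that are uniform modulo the lattice. For general inputs and general error densities, they return to shared randomness.

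This leaves a basic question. For a given source, which i.i.d.\ noises are exactly the error of a deterministic quantizer, and at what rate? Quantizing long blocks does not answer it. If a block is uniform over a set of volume $V$, the error density of a deterministic quantizer only takes values that are multiples of $1/V$, so the error is not Gaussian at any block length. For a source with memory, the errors in different blocks must also be made independent.

In this paper we answer the question for stationary quantizers, which apply one fixed rule to every shift of the source sequence. Let $\x$ be a stationary ergodic source with differential entropy rate $\bar h(\x)$, and let $f$ be a density. We assume that the entropies and logarithmic moments are finite (Definition~\ref{def:regular}), and prove the following.
\begin{itemize}
\item The error can be exactly i.i.d.\ with density $f$ if and only if $h(f)\le\bar h(\x)$, and in that case a causal quantizer suffices (Theorem~\ref{thm:exist}).
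\item Under this condition, the infimum of the output entropy rate is the least mutual information rate compatible with the error law. For i.i.d.\ sources, the infimum over causal quantizers equals the one-letter optimum with unlimited shared randomness (Theorem~\ref{thm:rate}).
\item One i.i.d.\ process is the error of an \emph{invertible} stationary quantizer of another if and only if their differential entropies are equal (Theorem~\ref{thm:iso}).
\end{itemize}
For example, an i.i.d.\ $\mathcal N(0,1)$ source has a deterministic stationary encoding at one bit per sample whose error is exactly i.i.d.\ $\mathcal N(0,D)$, for any $1/4<D<1$. No block code with a finite codebook has this error law, whatever its rate.

The quantizers depend on the law of the source and may look at infinitely many samples. Their error is a function of the input, so it cannot be independent of the input, and we claim no privacy guarantee. The joint law of input and error can, however, be made arbitrarily close to the product law in the weak topology (Theorem~\ref{thm:dither}).

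\subsection*{Other Related Works}

Our results are analogues of Sinai's factor theorem \cite{sinai} (see \cite{ow} for its one-sided form) and Ornstein's isomorphism theorem \cite{ornstein}. Those theorems concern Kolmogorov--Sinai entropy, which is infinite for all the sources considered here. Indeed, any two i.i.d.\ processes with densities are isomorphic \cite{ornsteininf}. Differential entropy enters because we require the \emph{difference} of the two processes to be discrete with finite entropy. We are not aware of an earlier factor or isomorphism theorem under this requirement.

Stationary codes under a distortion constraint were studied in \cite{gno,shieldsneuhoff}, and causal codes in \cite{neuhoffgilbert}. For random variables on a discrete group, the least entropy of a difference over all couplings is Tao's transport distance \cite{tao}.

Several ideas in the proof are borrowed. The greedy dissection is that of \cite[Lemma~10]{lingli}, which we extend to random densities. Correcting a process one letter at a time, at a cost controlled by divergence, follows Marton \cite{marton}. We use random tree codes \cite{jelinek}, and analyze them by a spine decomposition as in \cite{lpp}. Applying the Baire category theorem to a space of joint laws is the method of Burton and Rothstein \cite{br,bks}.

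\subsection*{Notations}

We use base-$2$ logarithms, and $H_b$ is the binary entropy function. For a two-sided sequence, $\x_1^L=(\x_1,\ldots,\x_L)$, $\x_{\le t}=(\ldots,\x_{t-1},\x_t)$, and $T$ is the shift, $(T\x)_t=\x_{t+1}$. The floor of a vector is taken entrywise. We write $a^+=\max\{a,0\}$ and $\E[F;\mathcal C]=\E[F\mathbf 1_{\mathcal C}]$. Relative entropy is $D_{\mathrm{KL}}$ and total variation distance is $\delta_{\mathrm{TV}}$. All spaces are standard Borel and all functions are measurable.

\section{Stationary Quantizer}

We first fix the class of sources and error densities.

\begin{defn}\label{def:regular}
A stationary ergodic process $\x=(\x_t)_{t\in\ZZ}$ in $\RR^n$ is \emph{regular} if $\E\log(1+\|\x_0\|)<\infty$, every block $\x_1^L$ has a density with finite differential entropy, and
\[
\bar h(\x):=\lim_{L\to\infty}h(\x_1^L)/L>-\infty .
\]
A density $f$ on $\RR^n$ is \emph{regular} if the i.i.d.\ process with marginal $f$ is regular.
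\end{defn}

\emph{Throughout the paper, the source $\x$ and the density $f$ are regular.} No smoothness is assumed. For instance, $f$ may be Gaussian, Laplace, or uniform over any bounded set of positive measure.

\begin{defn}
A \emph{stationary quantizer} for $\x$ is a function $Q:(\RR^n)^\ZZ\to\RR^n$ with countable range and $H(Q(\x))<\infty$. Its \emph{output} and \emph{error} are the processes
\[
\y_t:=Q(T^t\x),\qquad \z_t:=\x_t-\y_t .
\]
It is \emph{causal} if $Q(\x)$ depends only on $\x_{\le0}$. It is \emph{invertible} if $\x$ is almost surely a function of $\z$.
\end{defn}

\subsection{Error Distribution}

We say that $Q$ \emph{has error law $f$} if the whole process $(\z_t)_{t\in\ZZ}$ is i.i.d.\ with density $f$. There is one obstruction to this. The proofs of both propositions in this section are in Appendix~\ref{app:basic}.

\begin{prop}\label{prop:nec}
If a stationary quantizer for $\x$ has error law $f$, then $h(f)\le\bar h(\x)$.
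\end{prop}

\subsection{Entropy Rate}

The cost of a stationary quantizer is the entropy rate $\bar H(\y):=\lim_L H(\y_1^L)/L$ of its output. As in \cite{neuhoffgilbert}, causality restricts the quantizer but not the lossless coding that follows it. We compare the cost with two quantities.

\begin{defn}
Let
\[
R_L:=\inf I(\x_1^L;\,\x_1^L-\z_1^L),\qquad R(\x,f):=\liminf_{L\to\infty}R_L/L ,
\]
where the infimum is over all couplings of $\x_1^L$ with an i.i.d.\ block $\z_1^L$ of marginal $f$.
\end{defn}

\begin{defn}
A \emph{one-letter randomized quantizer} consists of a state $S$ independent of the source, an index $K=\phi(S,\x_0)\in\NN$, and an output $c(S,K)\in\RR^n$. Let $R_{\mathrm c}(\x,f)$ be the infimum of $H(K|S)$ over those for which $\x_0-c(S,K)$ has density $f$.
\end{defn}

The state is shared with the decoder at no cost, as a dither would be.

\begin{prop}\label{prop:lower}
We have $R(\x,f)\ge\bar h(\x)-h(f)$, and every stationary quantizer with error law $f$ satisfies $\bar H(\y)\ge\limsup_L R_L/L$. If $\x$ is i.i.d., then $R(\x,f)=R_1$, and every causal stationary quantizer with error law $f$ satisfies $\bar H(\y)\ge R_{\mathrm c}(\x,f)$.
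\end{prop}

\section{Main Results}

Our constructions all come from one lemma, which removes the shared randomness from a sequence of block quantizers without disturbing the error law.

\begin{defn}\label{def:adm}
A \emph{randomized block quantizer} of length $L$ consists of a state $S$ independent of $\x$, an index $K=\phi(S,\x_{\le L})\in\NN$, and an output $\y_1^L=c(S,K)$. It is \emph{causal} if each $\y_t$ is a function of $(S,\x_{\le t})$. A sequence of these, indexed by infinitely many $L$, is \emph{admissible with rate} $r<\infty$ if each error block $\z_1^L=\x_1^L-\y_1^L$ is i.i.d.\ with density $f$, and
\[
H(K|S)\le Lr+o(L),\qquad I(\z_1^L;\x_{\le0})=o(L).
\]
\end{defn}

The last condition is automatic when $K$ depends only on $(S,\x_1^L)$, since then $I(\z_1^L;\x_{\le0})\le I(\x_1^L;\x_{\le0})=h(\x_1^L)-L\bar h(\x)$.

\begin{lem}\label{lem:main}
Suppose that $h(f)\le\bar h(\x)$ and that an admissible sequence with rate $r$ is given. For every $\epsilon>0$ there is a stationary quantizer with error law $f$ and $\bar H(\y)<r+\epsilon$. Moreover:
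\begin{enumerate}
\item If the block quantizers are causal, it can be chosen causal.
\item If $\z_1^L$ is independent of $\x_1^L$ for each block quantizer, the law of $(\x,\z)$ can be placed in any weak neighborhood of the product of its two marginals. This can be combined with part~1.
\item If $\x$ is i.i.d.\ and $h(f)=\bar h(\x)$, it can be chosen invertible (we do not claim causality at the same time).
\end{enumerate}
\end{lem}

The proof occupies Appendices~\ref{app:dissect}--\ref{app:baire} and has three steps. First, we look up each state in a fixed table addressed by the earlier indices. The decoder knows these indices. An observer of the errors alone does not, and the condition $h(f)\le\bar h(\x)$ ensures that the errors have nearly the entropy rate of i.i.d.\ noise. Second, we dissect the conditional density of each error, given the earlier errors, into $f$. This makes the error law exact. It uses randomness at the encoder, but changes few outputs and adds little entropy. Third, the first two steps apply to any exact solution and give a nearby exact solution that is almost deterministic. The Baire category theorem then yields a deterministic one.

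To produce admissible sequences, we use the strong functional representation lemma of Li and El Gamal \cite{sfrl} in the following form. If $I=I(\va;\vb)<\infty$, then there are a state $S$ independent of $\va$, an index $K=\phi(S,\va)\in\NN$ and a function $c$ such that $(\va,c(S,K))$ has the law of $(\va,\vb)$ and
\begin{equation}\label{eq:sfrl}
H(K|S)\le I+\log(I+1)+4 .
\end{equation}

\begin{thm}\label{thm:exist}
For a regular source $\x$ and a regular density $f$, the following are equivalent:
\begin{enumerate}
\item $h(f)\le\bar h(\x)$.
\item Some stationary quantizer for $\x$ has error law $f$.
\item Some causal stationary quantizer for $\x$ has error law $f$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Proposition~\ref{prop:nec}, it suffices to derive the third statement from the first. Let $\tilde\z_0\sim f$ be independent of $\x_0$. The logarithmic moments give
\begin{equation}\label{eq:finite}
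I(\x_0;\x_0-\tilde\z_0)=h(\x_0-\tilde\z_0)-h(f)<\infty .
\end{equation}
By \eqref{eq:sfrl}, there is a one-letter randomized quantizer with $H(K|S)<\infty$ whose error has density $f$ and is independent of its input. Apply it to $\x_1,\ldots,\x_L$ with independent states. Conditionally on the source, the errors are i.i.d.\ with density $f$. This is a causal admissible sequence with rate $H(K|S)$, and Lemma~\ref{lem:main} applies.
\end{IEEEproof}

\begin{thm}\label{thm:rate}
Let $\x$ and $f$ be regular, with $h(f)\le\bar h(\x)$.
\begin{enumerate}
\item Over stationary quantizers with error law $f$,
\[
\inf\bar H(\y)=R(\x,f)=\lim_{L\to\infty}R_L/L<\infty .
\]
If $\x$ is i.i.d., this equals $\inf I(\x_0;\x_0-\z_0)$ over couplings with $\z_0\sim f$.
\item If $\x$ is i.i.d., then over causal stationary quantizers with error law $f$,
\[
\inf\bar H(\y)=R_{\mathrm c}(\x,f).
\]
\end{enumerate}
\end{thm}
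\begin{IEEEproof}
The lower bounds and the one-letter formula are in Proposition~\ref{prop:lower}. The independent coupling shows that $R_L/L$ is at most the quantity in \eqref{eq:finite}. Take lengths $L$ along which $R_L/L\to R(\x,f)$, and couplings with mutual information at most $R_L+1$. Applying \eqref{eq:sfrl} to them gives an admissible sequence with rate $R(\x,f)$. Lemma~\ref{lem:main} gives $\inf\bar H(\y)\le\liminf R_L/L$, which proves the first claim.

For the second claim, take a one-letter randomized quantizer with error density $f$ and $H(K|S)<\infty$, and apply it to each letter with independent states. The errors are i.i.d.\ because the source is. This is a causal admissible sequence with rate $H(K|S)$, and we use part~1 of Lemma~\ref{lem:main}.
\end{IEEEproof}

\section{Invertible Quantizers}

An invertible stationary quantizer is an infinite-dimensional dissection. It carries the law of $\x$ to the law of $\z$ bijectively up to null sets, commutes with the shift, and moves each coordinate by a discrete amount of finite entropy. Its inverse is a stationary quantizer for $\z$, with output $-\y$. Since such maps can be composed, they define an equivalence relation on stationary processes.

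In finite dimensions, a bijective piecewise translation preserves the whole distribution of $p(\x)$, where $p$ is the density of $\x$. For i.i.d.\ processes, only the mean of $\log p(\x_0)$ remains as an invariant.

\begin{thm}\label{thm:iso}
Let $p$ and $f$ be regular densities on $\RR^n$, and let $\x$ be i.i.d.\ with density $p$. There is an invertible stationary quantizer for $\x$ with error law $f$ if and only if $h(p)=h(f)$. In that case the infimum of $\bar H(\y)$ over such quantizers is $R_1$.
\end{thm}
\begin{IEEEproof}
Necessity follows by applying Proposition~\ref{prop:nec} to the quantizer and to its inverse. For sufficiency, apply part~3 of Lemma~\ref{lem:main} to the admissible sequence with rate $R(\x,f)=R_1$ from the proof of Theorem~\ref{thm:rate}. The matching lower bound is Proposition~\ref{prop:lower}.
\end{IEEEproof}

\begin{example}
Let $\x$ be i.i.d.\ $\mathcal N(0,1/(2\pi e))$. Subtracting a suitable discrete stationary function of $\x$ leaves an i.i.d.\ $\mathrm{Unif}[0,1]$ sequence, from which $\x$ can be recovered. Conversely, an i.i.d.\ $\mathrm{Unif}[0,1]$ source has a stationary quantizer with i.i.d.\ Gaussian error of variance $D$ exactly when $0<D\le1/(2\pi e)$.
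\end{example}

\section{Comparison with Dithered Quantizers}

The next theorem applies to subtractive dithering and to the randomized quantizers of \cite{hegazy,lingli,rsuq}, whenever their conditional entropy is finite. Below, $\tilde\z$ is i.i.d.\ with density $f$ and independent of $\x$.

\begin{thm}\label{thm:dither}
Let $\x$ and $f$ be regular, with $h(f)\le\bar h(\x)$. Fix $\epsilon>0$ and a weak neighborhood $\mathcal U$ of the law of $(\x,\tilde\z)$.
\begin{enumerate}
\item Suppose that the error of a one-letter randomized quantizer has density $f$ and is independent of the input, and that $H(K|S)<\infty$. Then there is a causal stationary quantizer with error law $f$, with the law of $(\x,\z)$ in $\mathcal U$, and with $\bar H(\y)<H(K|S)+\epsilon$.
\item There is a stationary quantizer with error law $f$, with the law of $(\x,\z)$ in $\mathcal U$, and with $\bar H(\y)<\bar h(\x-\tilde\z)-h(f)+\epsilon$.
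\end{enumerate}
\end{thm}
\begin{IEEEproof}
For the first claim, use the quantizer on each letter with independent states. For the second, apply \eqref{eq:sfrl} to the pair $(\x_1^L,\x_1^L-\tilde\z_1^L)$, whose mutual information is $h(\x_1^L-\tilde\z_1^L)-Lh(f)$. Both sequences are admissible and satisfy the hypothesis of part~2 of Lemma~\ref{lem:main}, and the first is causal.
\end{IEEEproof}

We now give two cases in which the optimal rate meets the lower bound $\bar h(\x)-h(f)$, exactly or in the limit.

\begin{cor}\label{cor:gauss}
Let $\x$ be a scalar stationary Gaussian process with spectral density $\Phi\ge D>0$ almost everywhere. The infimum of $\bar H(\y)$ over stationary quantizers with exactly i.i.d.\ $\mathcal N(0,D)$ error is the quadratic rate-distortion function
\[
R(D)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\Phi(\xi)}{D}\,\mathrm d\xi .
\]
If $0<R(D)<\log M$ for an integer $M$, this error law is also attained by a deterministic stationary encoder and decoder that communicate one $M$-ary symbol per sample.
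\end{cor}
\begin{IEEEproof}
The source is regular, and $\bar h(\x)-h(f)=R(D)\ge0$. In law, it is the sum of i.i.d.\ $\mathcal N(0,D)$ noise and an independent Gaussian process with spectral density $\Phi-D$. This coupling gives $R_L\le h(\x_1^L)-Lh(f)$, so $R(\x,f)=R(D)$ and Theorem~\ref{thm:rate} applies. For the last claim, choose a quantizer with $\bar H(\y)<\log M$. Its output is ergodic with positive entropy rate, hence aperiodic. By Krieger's theorem \cite{krieger}, an aperiodic ergodic process with entropy rate below $\log M$ has an invertible stationary coding by an $M$-ary process.
\end{IEEEproof}

Taking $\Phi=1$ and $M=2$ gives the example in the introduction. A finite block codebook would force $\|\x_1^L\|\le\|\z_1^L\|+\mathrm{const}$, which contradicts the two Gaussian tails when $D<1$.

\begin{cor}
Let $\x$ and $f$ be regular, and let $f_\sigma$ be the density of $\sigma\tilde\z_0$. As $\sigma\downarrow0$, the infimum of $\bar H(\y)$ over stationary quantizers with error law $f_\sigma$ is $\bar h(\x)-h(f_\sigma)+o(1)$.
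\end{cor}
\begin{IEEEproof}
For small $\sigma$ we have $h(f_\sigma)\le\bar h(\x)$. By Theorem~\ref{thm:dither} and subadditivity, the infimum is at most $h(\x_1^L-\sigma\tilde\z_1^L)/L-h(f_\sigma)$ for every $L$. On $\RR^{nL}$, take the density $q(\va)\propto(1+\|\va\|)^{-nL-1}$ and write $h=\E[-\log q]-D_{\mathrm{KL}}(\,\cdot\,\|q)$. Dominated convergence and lower semicontinuity of $D_{\mathrm{KL}}$ give $\limsup_{\sigma\to0}h(\x_1^L-\sigma\tilde\z_1^L)\le h(\x_1^L)$. Let $L\to\infty$, and use Proposition~\ref{prop:lower} for the lower bound.
\end{IEEEproof}

In the terminology of \cite{lingli}, stationary quantizers thus approach the normalized entropy $-h(f)$, which is the lower bound in \cite[Proposition~9]{lingli}.

\section{Conclusion and Discussions}

For regular sources and densities, comparing two differential entropies decides whether a deterministic stationary quantizer can have a prescribed i.i.d.\ error. When it can, the least entropy rate equals the mutual information bound. When the source is i.i.d.\ and the two entropies agree, the quantizer can be made invertible.

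The category argument gives no bound on the window. It would be interesting to know when the window can be almost surely finite, and which processes with memory belong to the equivalence class of an i.i.d.\ process. Our quantizers are not shift-periodic, so the results do not address the conjectures in \cite{lingli} on the hexagonal and face-centered cubic lattices.

\begin{thebibliography}{99}
\bibitem{bennett} W.~R. Bennett, ``Spectra of quantized signals,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~446--472, 1948.
\bibitem{sripad} A.~Sripad and D.~Snyder, ``A necessary and sufficient condition for quantization errors to be uniform and white,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~25, pp.~442--448, 1977.
\bibitem{grayneuhoff} R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~2325--2383, 1998.
\bibitem{schuchman} L.~Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, vol.~12, pp.~162--165, 1964.
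\bibitem{zamirfeder} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~1152--1159, 1996.
\bibitem{gariby} T.~Gariby and U.~Erez, ``On general lattice quantization noise,'' in \emph{Proc. IEEE ISIT}, 2008, pp.~2717--2721.
\bibitem{hegazy} M.~Hegazy and C.~T. Li, ``Randomized quantization with exact error distribution,'' in \emph{Proc. IEEE ITW}, 2022, pp.~350--355.
\bibitem{rsuq} C.~W. Ling and C.~T. Li, ``Rejection-sampled universal quantization for smaller quantization errors,'' arXiv:2402.03030, 2024.
\bibitem{sfrl} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~6967--6978, 2018.
\bibitem{lingli} C.~W. Ling and C.~T. Li, ``Vector quantization with error uniformly distributed over an arbitrary set,'' arXiv:2305.06788, 2023.
\bibitem{sinai} Ya.~G. Sinai, ``On a weak isomorphism of transformations with invariant measure,'' \emph{Mat. Sb.}, vol.~63, pp.~23--42, 1964.
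\bibitem{ow} D.~Ornstein and B.~Weiss, ``Unilateral codings of Bernoulli systems,'' \emph{Israel J. Math.}, vol.~21, pp.~159--166, 1975.
\bibitem{ornstein} D.~Ornstein, ``Bernoulli shifts with the same entropy are isomorphic,'' \emph{Adv. Math.}, vol.~4, pp.~337--352, 1970.
\bibitem{ornsteininf} D.~Ornstein, ``Two Bernoulli shifts with infinite entropy are isomorphic,'' \emph{Adv. Math.}, vol.~5, pp.~339--348, 1970.
\bibitem{gno} R.~M. Gray, D.~L. Neuhoff, and D.~S. Ornstein, ``Nonblock source coding with a fidelity criterion,'' \emph{Ann. Probab.}, vol.~3, pp.~478--491, 1975.
\bibitem{shieldsneuhoff} P.~C. Shields and D.~L. Neuhoff, ``Block and sliding-block source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, pp.~211--215, 1977.
\bibitem{neuhoffgilbert} D.~L. Neuhoff and R.~K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, pp.~701--713, 1982.
\bibitem{tao} T.~Tao, ``Sumset and inverse sumset theorems for Shannon entropy,'' arXiv:0906.4387, 2009.
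\bibitem{marton} K.~Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, pp.~857--866, 1996.
\bibitem{jelinek} F.~Jelinek, ``Tree encoding of memoryless time-discrete sources with a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, pp.~584--590, 1969.
\bibitem{lpp} R.~Lyons, R.~Pemantle, and Y.~Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23, pp.~1125--1138, 1995.
\bibitem{br} R.~Burton and A.~Rothstein, ``Isomorphism theorems in ergodic theory,'' Tech. Rep., Oregon State University, 1977.
\bibitem{bks} R.~M. Burton, M.~S. Keane, and J.~Serafin, ``Residuality of dynamical morphisms,'' \emph{Colloq. Math.}, vol.~84/85, pp.~307--317, 2000.
\bibitem{krieger} W.~Krieger, ``On entropy and generators of measure-preserving transformations,'' \emph{Trans. Amer. Math. Soc.}, vol.~149, pp.~453--464, 1970.
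\bibitem{gray} R.~M. Gray, \emph{Entropy and Information Theory}, 2nd~ed. Springer, 2011.
\end{thebibliography}

\appendices

\section{Proof of Propositions \ref{prop:nec} and \ref{prop:lower}}\label{app:basic}

We record three facts, which are also used in later appendices.

First, if $\va$ has finite differential entropy and $\vb$ is discrete with finite entropy, then
\begin{equation}\label{eq:identity}
h(\va-\vb)=h(\va)+H(\vb|\va)-H(\vb|\va-\vb).
\end{equation}
Indeed, translation invariance of Lebesgue measure gives $p_{\va}(\va)P(\vb|\va)=p_{\va-\vb}(\va-\vb)P(\vb|\va-\vb)$ almost surely, and we take expected logarithms. The same holds conditionally on a further variable.

Second, let $\e$ be a stationary process whose block entropies and entropy rate $\bar h(\e)$ are finite. Mutual information is continuous along increasing $\sigma$-fields \cite{gray}, so $I(\e_0;\e_{<0})=h(\e_0)-\bar h(\e)<\infty$. Hence $\e_0$ has a conditional density $g$ given $\e_{<0}$, the variable $\log g(\e_0)$ is integrable, and
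\begin{equation}\label{eq:conddens}
\E[-\log g(\e_0)]=\bar h(\e).
\end{equation}

Third, if $(\x,\y)$ is jointly stationary and $H(\y_0)<\infty$, then
\begin{equation}\label{eq:edge}
H(\y_1^L|\x_1^L)-H(\y_1^L|\x)=o(L).
\end{equation}
To see this, note that $H(\y_1^L|\x)\ge LH(\y_0|\y_{<0},\x)$, whereas
\[
H(\y_1^L|\x_1^L)\le2mH(\y_0)+LH(\y_0|\y_{-m}^{-1},\x_{-m}^m)
\]
for each $m$. The last conditional entropy decreases to $H(\y_0|\y_{<0},\x)$ as $m\to\infty$.

For a stationary quantizer, $H(\y_1^L|\x)=0$. Thus \eqref{eq:identity} and \eqref{eq:edge} give $Lh(f)\le h(\x_1^L)+o(L)$, which is Proposition~\ref{prop:nec}.

We turn to Proposition~\ref{prop:lower}. For any coupling, with $\y_1^L=\x_1^L-\z_1^L$,
\[
I(\x_1^L;\y_1^L)=h(\x_1^L)-h(\z_1^L|\y_1^L)\ge h(\x_1^L)-Lh(f).
\]
For a quantizer with error law $f$, we have $H(\y_1^L)\ge I(\x_1^L;\y_1^L)\ge R_L$. If $\x$ is i.i.d., then $I(\x_1^L;\y_1^L)\ge\sum_tI(\x_t;\y_t)\ge LR_1$, and product couplings give $R_L\le LR_1$. If the quantizer is also causal, then
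\[
\bar H(\y)=H(\y_0|\y_{<0})\ge H(\y_0|\x_{<0})\ge R_{\mathrm c}(\x,f),
\]
since an independent copy of $\x_{<0}$ can serve as the state of a one-letter randomized quantizer.

\section{Dissection of a Random Density}\label{app:dissect}

In the following lemma, one list of translations serves for all realizations of the density. This is what bounds the unconditional entropy of the translation.

\begin{lem}\label{lem:dissect}
Let $\e\in\RR^n$ have conditional density $g$ given a random element $\omega$. Put $u=(g-f)^+$ and $v=(f-g)^+$, and suppose that
\[
\Delta:=\E\int\Big(u(\va)\log\big(2+\|\va\|+u(\va)\big)+v(\va)\log\big(2+\|\va\|+v(\va)\big)\Big)\mathrm d\va<\infty .
\]
Let $U\sim\mathrm{Unif}[0,1]$ be independent of $(\omega,\e)$. There is a $\QQ^n$-valued function $\w$ of $(\omega,\e,U)$ such that $\e-\w$ has density $f$ and is independent of $\omega$, and
\[
\PP(\w\ne\mathbf 0)\le\Delta,\qquad H(\w)\le\theta_n(\Delta).
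\]
Here $\theta_n$ is a finite function depending only on $n$, and $\theta_n(\Delta)\to0$ as $\Delta\to0$.
\end{lem}
\begin{IEEEproof}
Let $\varphi_0=\min\{g,f\}$, $\vb_0=\mathbf 0$, $u_0=u$ and $v_0=v$. For $k\ge1$, the function
\[
\vb\mapsto\E\int\min\{u_{k-1}(\va),v_{k-1}(\va-\vb)\}\,\mathrm d\va
\]
is continuous, by continuity of translation in $L^1$ and dominated convergence. Choose a nonrandom $\vb_k\in\QQ^n$ at which it is at least half its supremum, and set
\[
\varphi_k=\min\{u_{k-1},v_{k-1}(\cdot-\vb_k)\},\qquad u_k=u_{k-1}-\varphi_k,\qquad v_k=v_{k-1}-\varphi_k(\cdot+\vb_k).
\]
We have $\int u_k=\int v_k$ for every $\omega$. Let $m_k=\E\int u_k$, so that $m_k\le m_0\le\Delta$.

Fix $M>0$ and define
\[
\tau(M):=\E\int\big(u\,\mathbf 1\{\|\va\|+u>M\}+v\,\mathbf 1\{\|\va\|+v>M\}\big)\,\mathrm d\va .
\]
Restrict $u_k$ to $\{\|\va\|+u\le M\}$ and $v_k$ to $\{\|\va\|+v\le M\}$. The restrictions are bounded by $M$ and vanish outside $[-M,M]^n$. By Jensen's inequality, the expected product of their integrals is at least $s_k^2$, where $s_k:=(m_k-\tau(M))^+$. Using $\min\{a,b\}\ge ab/M$ for $a,b\in[0,M]$, and averaging over $\vb\in[-2M,2M]^n$, we obtain
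\[
m_k-m_{k+1}\ge s_k^2/C_M,\qquad C_M:=2M(4M)^n .
\]
Therefore $1/s_{k+1}-1/s_k\ge1/C_M$ as long as $s_{k+1}>0$, and so $s_k\le C_M/k$. Taking $M=k^{1/(2n+2)}$ gives, for $k\ge1$,
\begin{equation}\label{eq:mk}
m_k\le\tau\big(k^{1/(2n+2)}\big)+\min\{\Delta,\,2\cdot4^nk^{-1/2}\}.
\end{equation}

In particular $m_k\to0$. Hence, almost surely, $\sum_{k\ge0}\varphi_k=g$ and $\sum_{k\ge0}\varphi_k(\cdot+\vb_k)=f$ almost everywhere. Use $U$ to draw $\kappa=k$ with probability $\varphi_k(\e)/g(\e)$, and put $\w=\vb_\kappa$. Then $\e-\w$ has conditional density $f$ given $\omega$, and $\PP(\kappa>k)=m_k$.

For $a\ge0$, the sum of $1/(k+1)$ over $1\le k<a^{2n+2}$ is at most $(2n+2)\ln(1+a)$. With \eqref{eq:mk}, this gives
\[
\E\ln(1+\kappa)\le\sum_{k\ge0}\frac{m_k}{k+1}\le(2n+3)\Delta+\sum_{k\ge1}\frac{\min\{\Delta,\,2\cdot4^nk^{-1/2}\}}{k+1}.
\]
The right side is finite and tends to $0$ with $\Delta$. Finally, comparison with the distribution proportional to $(1+k)^{-s}$ shows that $H(\kappa)\le s\,\E\log(1+\kappa)+\log\zeta(s)$ for every $s>1$. Since $\zeta(s)\to1$ as $s\to\infty$, taking the infimum over $s$ gives $\theta_n$.
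\end{IEEEproof}

\section{Removing the Shared Randomness}\label{app:tree}

In this appendix and the next, we fix an admissible sequence with rate $r$ and assume that $\delta:=\bar h(\x)-h(f)\ge0$. Limits are taken as $L\to\infty$.

A \emph{test} is a function $F$ of a pair of sequences $(\x,\y)$ of one of two kinds. Either it is bounded and depends on finitely many coordinates, or it takes values in $[0,\infty]$ and depends only on $(\x_0,\y_0)$. Its \emph{block average} is $L^{-1}\sum_tF(T^t\x,T^t\y)$, summed over those $t\in\{1,\ldots,L\}$ for which the term involves only the coordinates $1,\ldots,L$. The test \emph{has limit} $a\in\RR$ if, under the block quantizers, its block average converges to $a$ in mean.

\begin{lem}\label{lem:tree}
Let $F_1,F_2,\ldots$ be tests with limits $a_1,a_2,\ldots$. For each large $L$ in the sequence, there are a stationary quantizer with output $\y'$ and an event $\mathcal C$ such that:
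\begin{enumerate}
\item $\beta:=\PP(\mathcal C^c)\to0$. On $\mathcal C^c$ we have $\y'_0=\lfloor\x_0\rfloor$, and on $\mathcal C$ the output $\y'_0$ is a letter of some codeword $c(s,k)$.
\item $\E[F_i(\x,\y');\mathcal C]\to a_i$ for each $i$.
\item $\limsup\bar H(\y')\le r$.
\item $\liminf\bar h(\x-\y')\ge h(f)$.
\end{enumerate}
The quantizer is causal if the block quantizers are.
\end{lem}
\begin{IEEEproof}
\emph{Step 1: one block.} Write $\omega=\x_{\le0}$, and let $p(\cdot|\omega)$ be the conditional density of $\x_1^L$, fixed so that it is a density for every $\omega$. The conditional density of the error block given $\omega$ and $S=s$ is
\[
q_s(\va|\omega):=\sum_kp\big(\va+c(s,k)\,\big|\,\omega\big)\,\mathbf 1\big\{\phi\big(s,\omega,\va+c(s,k)\big)=k\big\}.
\]
Put $q(\va|\omega):=\E\,q_S(\va|\omega)$, the expectation being over $S$ only. Define
\[
A:=\log\frac{q_S(\z_1^L|\omega)}{p(\x_1^L|\omega)},\qquad B:=\log\frac{q(\z_1^L|\omega)}{p(\x_1^L|\omega)} .
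\]
Then $A=-\log P(K|\z_1^L,S,\omega)\ge0$, so $\E A\le H(K|S)<\infty$. Also,
\[
B=\log\frac{q(\z_1^L|\omega)}{\prod_tf(\z_t)}+\sum_{t=1}^L\log f(\z_t)-\sum_{t=1}^L\log p(\x_t|\x_{<t}).
\]
The first term is an information density, so its mean absolute value is at most $I(\z_1^L;\x_{\le0})+2=o(L)$. Applying the ergodic theorem to the two sums, and using \eqref{eq:conddens}, we get
\begin{equation}\label{eq:B}
\E|B/L-\delta|\to0 .
\end{equation}

\emph{Step 2: a tree of states.} Let $N=dL$, where $d$ will be chosen below. To each string $k_1\cdots k_j$ of positive integers with $0\le j<d$, attach an independent copy $S_{k_1\cdots k_j}$ of $S$. Quantize $\x_1^N$ in $d$ consecutive blocks. For block $j$, use the state attached to the string $K_1\cdots K_{j-1}$ of the earlier indices.

Each block visits a new node. Hence the visited states are i.i.d.\ and independent of $\x$. Given $\x$ and the visited states, the unvisited states are still i.i.d.\ copies of $S$. In particular, every block, together with its state and source past, has the law in Step~1. Let $A_j$ and $B_j$ be the corresponding variables.

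We define two code lengths for the string $K_1\cdots K_d$. The first is
\[
\ell_1:=-\sum_{j=1}^d\log P_{K|S}(K_j\,|\,S_{K_1\cdots K_{j-1}}).
\]
For a fixed tree it satisfies Kraft's inequality, and $\E\ell_1=dH(K|S)$.

The second is for a receiver that knows the tree, the past $\omega$, and the error blocks $\z_{(1)},\ldots,\z_{(d)}$. Any string $k_1\cdots k_d$ determines candidate input blocks $\hat\x_{(j)}=\z_{(j)}+c(S_{k_1\cdots k_{j-1}},k_j)$. Let $\omega_j$ be $\omega$ followed by $\hat\x_{(1)},\ldots,\hat\x_{(j-1)}$. Give the string the weight
\begin{equation}\label{eq:weight}
\prod_{j=1}^d\frac{p(\hat\x_{(j)}|\omega_j)}{q(\z_{(j)}|\omega_j)}\,\mathbf 1\big\{\phi(S_{k_1\cdots k_{j-1}},\omega_j,\hat\x_{(j)})=k_j\big\},
\end{equation}
where a factor with denominator $0$ or $\infty$ is taken to be $0$. Almost surely, the true string has weight $2^{-\sum_jB_j}$. Let $W$ be the total weight of all strings, and put $\ell_2:=\log W+\sum_jB_j$. This is the code length given by the normalized weights.

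Summing the $j$th factor of \eqref{eq:weight} over $k_j$ gives $q_s(\z_{(j)}|\omega_j)/q(\z_{(j)}|\omega_j)$, where $s$ is the state at that node. At the $j$th visited node, this equals $2^{A_j-B_j}$. At an unvisited node, its mean over $s$ is at most $1$. By induction from the leaves, the sum of the products of factors in an unvisited subtree has mean at most $1$.

Group the strings by the first position $j$ at which they differ from the true string, and put the true string in group $d$. Given $\x$ and the visited states, group $j$ has expected weight at most $2^{A_j-\sum_{i\le j}B_i}$. Therefore
\[
\E\big[2^{\ell_2}\,\big|\,\x,\text{visited states}\big]\le\sum_{j=1}^d2^{A_j+\sum_{i>j}B_i}\le2^{V},\qquad V:=\log d+\max_jA_j+\sum_{i=1}^dB_i^+ .
\]
By Jensen's inequality, $\E(\ell_2-V)^+\le\E\log(1+2^{\ell_2-V})\le1$.

The $A_j$ are identically distributed and integrable, so $\E\max_jA_j=o(d)$ for fixed $L$. Choose $d$ so that $1+\log d+\E\max_jA_j\le d$. Since $\delta\ge0$, we have $B^+/L-\delta\le|B/L-\delta|$. Hence \eqref{eq:B} gives
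\begin{equation}\label{eq:l2}
\E(\ell_2/N-\delta)^+\le1/L+\E|B/L-\delta|\to0 .
\end{equation}

\emph{Step 3: fixing the tree.} Let $F_{i,j}$ be the block average of $F_i$ on block $j$, and put
\[
\Pi:=(\ell_2/N-\delta)^++\frac1d\sum_{j=1}^d\sum_{i\le i_L}|F_{i,j}-a_i| .
\]
By \eqref{eq:l2}, if $i_L\to\infty$ slowly enough, there are positive numbers $\gamma=\gamma_L\to0$ with $\E\Pi\le\gamma^2$. The nonnegative cost $G:=\ell_1/N+\Pi/\gamma$ then has mean at most $r+o(1)$. Fix a tree for which its conditional mean is no larger. From now on, $G$ is a function of the source alone.

\emph{Step 4: making the code stationary.} The source is aperiodic because its blocks have densities. Rokhlin's lemma \cite{gray} therefore gives a binary stationary function $(M_t)$ of $\x$ whose ones are at least $N$ apart, with $N\PP(M_0=1)>1-1/L$. We may assume that $M_0$ depends on finitely many coordinates. For this, approximate it by such a function, and erase every one that has another one among the preceding $N-1$ positions. After a delay, we may further assume that $M_t$ depends only on $\x_{\le t}$.

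Since $\sum_{j=0}^{N-1}M_{-j}\le1$, some $j$ in this range has $N\E[GM_{-j}]\le\E G$. Delay the markers by this $j$. Then $N\E[GM_0]\le r+o(1)$, and consequently
\begin{equation}\label{eq:three}
\E[\ell_1M_0]\le r+o(1),\qquad N\E[\Pi M_0]\to0,\qquad \E[\ell_2M_0]\le\delta+o(1).
\end{equation}

Whenever $M_t=1$, apply the tree code to the \emph{frame} $t+1,\ldots,t+N$. At times outside all frames, output $\lfloor\x_t\rfloor$. This defines $\y'$, which is causal if the block quantizers are. Let $\mathcal C$ be the event that time $0$ lies in a frame. Then $\beta<1/L$, which proves the first claim.

By stationarity, $\E[F_i;\mathcal C]=\E[M_0\sum_{t=1}^NF_i(T^t\x,T^t\y')]$. For $i\le i_L$, this differs from $(1-\beta)a_i$ by at most $N\E[\Pi M_0]+O(1/L)$. The last term accounts for the ends of the blocks and arises only for bounded tests. This proves the second claim.

\emph{Step 5: entropies.} Let $\ell_0$ be the self-information of $\lfloor\x_0\rfloor$. It is integrable by the logarithmic moment, so $\E[\ell_0;\mathcal C^c]\to0$. The output $\y'_0$ is determined by $\lfloor\x_0\rfloor$, the position of time $0$ in its frame, and the string of that frame. Hence $H(\y'_0)<\infty$ by \eqref{eq:three}.

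To describe $\y'_1,\ldots,\y'_m$, first give the markers $M_{1-N},\ldots,M_m$ and the first and last $N$ outputs. Then proceed from left to right, using $\ell_1$ for each complete frame and $\ell_0$ for each time outside the frames. Dividing by $m$ and letting $m\to\infty$ gives
\[
\bar H(\y')\le H_b(1/N)+\E[\ell_1M_0]+\E[\ell_0;\mathcal C^c]\le r+o(1).
\]

Now let $\e=\x-\y'$, and suppose that the receiver knows $\e_1^m$ and $\x_{\le0}$. When it reaches a complete frame, it has recovered all earlier inputs as $\x_t=\e_t+\y'_t$. It can therefore use $\ell_2$ in place of $\ell_1$. By \eqref{eq:three},
\[
\limsup_{m\to\infty}\frac1mH(\y'_1,\ldots,\y'_m\,|\,\e_1^m,\x_{\le0})\le\delta+o(1).
\]
The conditional form of \eqref{eq:identity} gives
\[
h(\e_1^m)\ge h(\e_1^m|\x_{\le0})\ge m\bar h(\x)-H(\y'_1,\ldots,\y'_m\,|\,\e_1^m,\x_{\le0}).
\]
Thus $\bar h(\e)\ge\bar h(\x)-\delta-o(1)=h(f)-o(1)$.
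\end{IEEEproof}

\section{Making the Error Law Exact}\label{app:repair}

Call a stationary ergodic law of a pair $(\x,\y)$ a \emph{solution} if $\x$ has the source law, $\y_0$ is discrete with finite entropy, and $\x-\y$ is i.i.d.\ with density $f$. Here $\y$ need not be a function of $\x$. A solution is \emph{causal} if $\y_{\le0}$ and $\x$ are conditionally independent given $\x_{\le0}$.

Let $\psi(\va):=\log(2+\|\va\|+f(\va))$. Regularity gives $\int f\psi<\infty$. The nonnegative functions $\psi$ and $\psi-\log f$, evaluated at $\x_0-\y_0$, are tests. Since the error blocks are i.i.d., their limits are $\int f\psi$ and $\int f\psi+h(f)$. We always include these two tests when applying Lemma~\ref{lem:tree}.

\begin{lem}\label{lem:repair}
Let $\y'$ be given by Lemma~\ref{lem:tree}. For large $L$ there is a $\QQ^n$-valued process $\w$, jointly stationary with $\x$, such that $(\x,\y'+\w)$ is a solution, $\PP(\w_0\ne\mathbf 0)\to0$ and $H(\w_0)\to0$. The solution is causal if the block quantizers are.
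\end{lem}
\begin{IEEEproof}
Let $\e=\x-\y'$. Its block entropies and entropy rate are finite by \eqref{eq:identity}. Let $g$ be the conditional density of $\e_0$ given $\e_{<0}$. We show that the quantity $\Delta$ in Lemma~\ref{lem:dissect} tends to $0$.

Put $f_\beta=(1-\beta)f+\beta\mathbf 1_{[0,1)^n}$. On $\mathcal C^c$ we have $\e_0\in[0,1)^n$. By \eqref{eq:conddens} and Lemma~\ref{lem:tree},
\[
\E D_{\mathrm{KL}}(g\|f_\beta)\le\E[-\log f(\e_0);\mathcal C]+H_b(\beta)-\bar h(\e)\le o(1).
\]
Pinsker's inequality gives $\E\,\delta_{\mathrm{TV}}(g,f_\beta)\to0$, and hence $\E\int v\to0$. Since $v\le f$ and $f\psi$ is integrable, it follows that
\begin{equation}\label{eq:v}
\E\int v\log(2+\|\va\|+v)\le\E\int v\psi\to0 .
\end{equation}

By \eqref{eq:identity}, the density $\rho$ of $\x_0-\lfloor\x_0\rfloor$ has finite entropy. Jensen's inequality gives
\[
\int\rho\psi\le-h(\rho)+\log\int_{[0,1)^n}2^\psi<\infty .
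\]
Therefore $\E[\psi(\e_0);\mathcal C^c]\to0$, and so $\E\psi(\e_0)\to\int f\psi$. As $u=g-f+v$, we obtain
\[
\E\int u\psi=\E\psi(\e_0)-\int f\psi+\E\int v\psi\to0 .
\]
Next, $u\le g$ and $f_\beta\le f+1$ imply $\log(2+\|\va\|+u)\le2\psi+(\log(g/f_\beta))^+$. Also,
\[
\int g\Big(\log\frac g{f_\beta}\Big)^+\le D_{\mathrm{KL}}(g\|f_\beta)+\delta_{\mathrm{TV}}(g,f_\beta)\log e .
\]
These bounds and \eqref{eq:v} prove that $\Delta\to0$.

Let $(U_t)$ be i.i.d.\ uniform and independent of $\x$. Define $\w_t$ by applying the function of Lemma~\ref{lem:dissect} to $(\e_{<t},\e_t,U_t)$. Given $(\e_{<t},U_{<t})$, the variable $\e_t-\w_t$ has density $f$, while all earlier variables $\e_s-\w_s$ are determined. Thus $\e-\w$ is i.i.d.\ with density $f$.

The pair $(\x,\y'+\w)$ is a stationary function of $(\x,U)$, which is ergodic as the product of an ergodic process and an i.i.d.\ process. In the causal case, $\y'_t+\w_t$ is a function of $(\x_{\le t},U_t)$, so the solution is causal.
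\end{IEEEproof}

\section{Proof of Lemma \ref{lem:main}}\label{app:baire}

\emph{Step 1: a Polish space of solutions.} Fix a countable group $\Gamma$ with $\QQ^n\subseteq\Gamma\subseteq\RR^n$, and give it the \emph{discrete} topology. The probability measures on $(\RR^n\times\Gamma)^\ZZ$ form a Polish space $\mathcal P$ under weak convergence. Choose countably many bounded continuous functions $F_i$, each depending on finitely many coordinates, that determine weak convergence and span a dense subspace of $L^2(\lambda)$ for every $\lambda\in\mathcal P$.

Let $\mathcal J\subseteq\mathcal P$ be the set of solutions with outputs in $\Gamma$. We topologize it by the embedding $\lambda\mapsto(\lambda,H_\lambda(\y_0))\in\mathcal P\times\RR$. Its image is a $G_\delta$ set, for three reasons.
\begin{itemize}
\item Stationarity and the prescribed laws of $\x$ and $\x-\y$ are closed conditions.
\item A stationary law is ergodic exactly when $\inf_m\mathrm{Var}_\lambda(m^{-1}\sum_{t=1}^mF_i\circ T^t)=0$ for all $i$. This is a $G_\delta$ condition.
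\item The function $H_\lambda(\y_0)$ is lower semicontinuous. Its graph is the intersection of the closed set $\{(\lambda,a):H_\lambda(\y_0)\le a\}$ with the open sets $\{(\lambda,a):H_\lambda(\y_0)>a-1/j\}$, $j\ge1$.
\end{itemize}
Hence $\mathcal J$ is Polish.

The entropy rate $\bar H(\y)=\inf_mH(\y_1^m)/m$ is upper semicontinuous on $\mathcal J$. This is because
\[
H(\y_1^m)=mH(\y_0)-D_{\mathrm{KL}}\big(P_{\y_1^m}\,\big\|\,P_{\y_0}^{\otimes m}\big),
\]
where the first term is continuous and the divergence is lower semicontinuous.

All solutions have the same source marginal. Therefore, for bounded continuous $F$ and bounded measurable $G$,
\begin{equation}\label{eq:cont}
\lambda\mapsto\E_\lambda[F(\y)G(\x)]\ \text{ is continuous on }\mathcal J .
\end{equation}
To check this, approximate $G$ in $L^1$ of the source law by bounded continuous functions. The resulting error is uniform in $\lambda$.

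A solution is causal exactly when $\E_\lambda[F(\y_{\le0})(G(\x)-\E[G(\x)|\x_{\le0}])]=0$ for all cylinder indicators $F$ and all bounded measurable $G$. By \eqref{eq:cont}, the causal solutions form a closed subset $\mathcal J_{\mathrm c}$ of $\mathcal J$, which is also Polish.

\emph{Step 2: generic solutions are deterministic.} Define
\[
\alpha(\lambda):=\inf_Q\PP_\lambda(\y_0\ne Q(\x)),
\]
where the infimum is over all $Q:(\RR^n)^\ZZ\to\Gamma$. By \eqref{eq:cont}, $\PP_\lambda(\y_0=Q(\x))$ is a countable sum of nonnegative continuous functions of $\lambda$. So $\alpha$ is upper semicontinuous, and the sets $\{\alpha<1/j\}$ are open. We show that they are dense in both $\mathcal J$ and $\mathcal J_{\mathrm c}$.

Fix a solution $\lambda\in\mathcal J$. Define a block quantizer that uses a state of $L$ independent uniform variables to sample $\y_1^L$ from its conditional law under $\lambda$ given $\x_{\le L}$. The index $K$ is the position of $\y_1^L$ in an enumeration of $\Gamma^L$. If $\lambda$ is causal, sample each $\y_t$ from its conditional law given $(\x_{\le t},\y_1^{t-1})$. This yields the same joint law and a causal block quantizer.

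The error block is i.i.d.\ with density $f$, and $H(K|S)\le LH_\lambda(\y_0)$. By \eqref{eq:edge},
\[
I(\z_1^L;\x_{\le0})\le I(\x_1^L;\x_{\le0})+H(\y_1^L|\x_1^L)-H(\y_1^L|\x)=o(L),
\]
where the entropies are computed under $\lambda$. The sequence is therefore admissible.

By the ergodic theorem, each $F_i$ is a test with limit $\E_\lambda F_i$. Likewise, if $P$ is the distribution of $\y_0$ under $\lambda$, then $-\log P(\y_0)$ is a test with limit $H_\lambda(\y_0)$. (All outputs lie in $\Gamma$, so the values of the tests elsewhere are irrelevant.) Apply Lemmas~\ref{lem:tree} and~\ref{lem:repair} with these tests, and let $\lambda_L$ be the law of $(\x,\y'+\w)$. It belongs to $\mathcal J$, and to $\mathcal J_{\mathrm c}$ if $\lambda$ does.

Since $\beta\to0$ and $\PP(\w_0\ne\mathbf 0)\to0$, we have $\E_{\lambda_L}F_i\to\E_\lambda F_i$ for each $i$. Thus $\lambda_L\to\lambda$ weakly. With $\ell_0$ as in Appendix~\ref{app:tree},
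\[
H(\y'_0+\w_0)\le H_b(\beta)+\E[-\log P(\y'_0);\mathcal C]+\E[\ell_0;\mathcal C^c]+H(\w_0)\to H_\lambda(\y_0).
\]
Together with lower semicontinuity, this shows that $\lambda_L\to\lambda$ in $\mathcal J$. Finally, $\y'_0$ is a function of $\x$, so $\alpha(\lambda_L)\le\PP(\w_0\ne\mathbf 0)\to0$. This proves density.

By the Baire category theorem, $\{\alpha=0\}$ is a dense $G_\delta$ set in each of $\mathcal J$ and $\mathcal J_{\mathrm c}$. If $\alpha(\lambda)=0$, the Borel--Cantelli lemma gives a function $Q$ with $\y_0=Q(\x)$ almost surely. Stationarity then gives $\y_t=Q(T^t\x)$ for all $t$, so $Q$ is a stationary quantizer with error law $f$. If $\lambda$ is causal, the conditional law of $\y_0$ given $\x$ depends only on $\x_{\le0}$, so $Q$ can be chosen causal.

\emph{Step 3: conclusion.} Apply Lemmas~\ref{lem:tree} and~\ref{lem:repair} to the given admissible sequence. For large $L$ they give a solution with entropy rate at most $\bar H(\y')+H(\w_0)<r+\epsilon$. Fix such a solution, and let $\Gamma$ be the group generated by $\QQ^n$ and its countably many output values. The set $\{\bar H(\y)<r+\epsilon\}$ is open and nonempty in $\mathcal J$, so it contains a solution with $\alpha=0$. This proves the main assertion. For part~1, argue in $\mathcal J_{\mathrm c}$ instead.

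For part~2, take a countable family of bounded continuous functions of finitely many coordinates of $(\x,\z)$ that determines weak convergence. The product of the source law and the i.i.d.\ law is ergodic. By hypothesis, these functions of $(\x,\x-\y)$ are therefore tests whose limits are their means under the product law. Including them puts the law of $(\x,\z)$ for the initial solution in the interior of the given neighborhood when $L$ is large. This is an open condition on $\mathcal J$ and on $\mathcal J_{\mathrm c}$, so the same argument applies.

For part~3, let $p$ be the density of $\x_0$, so that $h(p)=h(f)$. The map $(\x,\y)\mapsto(\x-\y,-\y)$ induces a homeomorphism from $\mathcal J$ onto the corresponding space for the i.i.d.\ source $f$ and the error density $p$. Step~2 applies to that space as well. Hence the solutions in which $\y$ is a function of $\z=\x-\y$ also form a dense $G_\delta$ set in $\mathcal J$. The intersection of the two dense $G_\delta$ sets meets $\{\bar H(\y)<r+\epsilon\}$. For any solution in this intersection, $\y$ is the output of a stationary quantizer and $\x=\z+\y$ is a function of $\z$. This completes the proof.

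\end{document}
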